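# A Short Proof of Blind Minimality for Decision Processes with non-Markovian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Thiébaux, Kabanza and Slaney translate a decision process with non-Markovian rewards into a Markov decision process (MDP) by progressing reward formulae through the states visited. Their main theorem is that the resulting MDP is equivalent to the original process and blind minimal. This paper gives a simpler, self-contained proof. A single induction shows that progression to falsity obeys the same recursion as falsity itself, and replaces the two structural inductions of the published proof. One chain of equivalences then identifies the behavior represented by a progressed formula, from which both correctness and minimality follow. The argument also shows that a linear-time change to the reward test removes the proviso that no formula progresses to falsity.

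## 1 INTRODUCTION

In a decision process with non-Markovian rewards (NMRDP), the reward at each stage depends on the whole history. To apply standard MDP algorithms, one attaches a summary of the history to each state, obtaining an expanded MDP (XMDP). The summary must determine the rewards, and should draw as few other distinctions as possible.

The translations in (Bacchus et al., 1996; Bacchus et al., 1997) derive such summaries from formulae about the past. The translation in (Thiébaux et al., 2002), henceforth TKS, uses a logic of the future, \$FLTL, and can be carried out during forward search. Its main guarantee is Theorem 4 of TKS: the XMDP is equivalent to the NMRDP and *blind minimal*. That is, it separates two histories ending in the same state only when some continuation, feasible or not, is rewarded differently after them. This rests on Property 1 and Theorems 1 and 2 of TKS. Proofs were published in (Thiébaux et al., 2006, Appendix B).

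Our aim is to prove all four statements more simply. The published proof first shows, by structural induction, that one step of progression preserves truth. A second structural induction shows that false formulae eventually progress to $\bot$. We reverse the order. The long-run behavior of progression can be determined directly, and the one-step property follows because progressing through $u$ and then $v$ is the same as progressing through $uv$. After this, the temporal connectives need never be examined again.

Section 2 recalls the definitions. Section 3 analyses progression. Section 4 proves the main theorem and examines its proviso. Section 5 compares the proof with earlier work.

## 2 BACKGROUND

### 2.1 NMRDPs AND EQUIVALENT XMDPs

An NMRDP $D=\langle S,s_0,A,\Pr,R\rangle$ has a finite set $S$ of states, each a set of propositions, and an initial state $s_0$. Each state $s$ has a finite nonempty set $A(s)$ of actions, with transition probabilities $\Pr(s,a,t)$. The reward function $R$ is defined on the set $S^+$ of *histories*, i.e. nonempty finite state sequences. In an MDP, the reward is a function of the current state alone.

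We write concatenation as juxtaposition and the empty sequence as $\varepsilon$. The letter $\Gamma$ denotes an infinite state sequence, and $\Gamma(i)=\Gamma_0\cdots\Gamma_i$. State $t$ *can follow* $s$ if $\Pr(s,a,t)>0$ for some $a\in A(s)$. A sequence is *feasible* if it starts at $s_0$ and each later state can follow its predecessor. Every feasible history extends to a feasible $\Gamma$.

**Definition 1** (TKS, Definition 1) *An MDP $D'=\langle S',s_0',A',\Pr',R'\rangle$, whose states are called e-states, is an* equivalent XMDP *for $D$ if some $\tau:S'\to S$ satisfies:*

1. *$\tau(s_0')=s_0$.*
2. *$A'(e)=A(\tau(e))$ for every $e$.*
3. *If $\tau(e)=s$ and $t$ can follow $s$, then exactly one $e'$ with $\tau(e')=t$ has $\Pr'(e,a,e')=\Pr(s,a,t)$ for all $a\in A(s)$.*
4. *If $\tau$ maps a feasible sequence $e_0e_1\cdots$ to a feasible $\Gamma$, then $R'(e_i)=R(\Gamma(i))$ for all $i$.*

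By items 1–3, each feasible history leads to a unique e-state.

### 2.2 LANGUAGE AND SEMANTICS

Formulae of \$FLTL are built with $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until) from the literals $p$, $\neg p$, $\top$, $\bot$ and $\$$. The last literal says that a reward is given now.

It is convenient to record rewards alongside states. A *word* is a sequence of letters $w_i=(\Gamma_i,b_i)\in S\times\{0,1\}$. On an infinite word, falsity at stage $i$ is defined by recursion:

- $\bot$ is false and $\top$ is not. The literal $p$ is false iff $p\notin\Gamma_i$, $\neg p$ iff $p\in\Gamma_i$, and $\$$ iff $b_i=0$.
- $g\wedge g'$ is false iff at least one of $g,g'$ is, and $g\vee g'$ iff both are.
- $\bigcirc g$ is false at $i$ iff $g$ is false at $i+1$.
- $g\,\mathsf U\,g'$ is false at $i$ iff, for some $k\ge i$, $g$ is false at $k$ and $g'$ is false at each of $i,\dots,k$.

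We write $w\models f$, and call $w$ a *model* of $f$, if $f$ is not false at $0$.

A *behavior* is a set $B\subseteq S^+$. The relation $\Gamma\models_B f$ of TKS is $w\models f$ for the word over $\Gamma$ in which $b_i=1$ iff $\Gamma(i)\in B$. Every infinite word arises in this way, since the prefixes of $\Gamma$ are distinct. The behavior represented by $f$ is

$$B_f=\bigcap\{B\mid \Gamma\models_B f\text{ for all }\Gamma\}.$$

### 2.3 REWARD NORMALITY

**Definition 2** *A finite or infinite word* covers *$B$ if $b_i=1$ at each of its stages $i$ with $\Gamma(i)\in B$. A formula* defines *$B$ if its models are exactly the infinite words covering $B$.*

In these terms, Definition 3 of TKS calls $f$ *reward-normal* when it defines $B_f$. If $f$ defines any behavior $C$, then "$\Gamma\models_B f$ for all $\Gamma$" just says $C\subseteq B$. Hence $B_f=C$ and $f$ is reward-normal.

## 3 PROGRESSING REWARDS

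### 3.1 FORMULA PROGRESSION

For a letter $x=(s,b)$, we write $f\cdot x$ for the formula that TKS calls $\mathrm{Prog}(b,s,f)$.

**Algorithm 1** Progression (TKS)

$$\begin{aligned}
\ell\cdot x&=\top\text{ if the literal }\ell\text{ holds at }x,\text{ and }\bot\text{ otherwise}\\
(g\wedge g')\cdot x&=(g\cdot x)\wedge(g'\cdot x)\\
(g\vee g')\cdot x&=(g\cdot x)\vee(g'\cdot x)\\
(\bigcirc g)\cdot x&=g\\
(g\,\mathsf U\,g')\cdot x&=(g'\cdot x)\vee\big((g\cdot x)\wedge(g\,\mathsf U\,g')\big)
\end{aligned}$$

For a finite word $u$, $f\cdot u$ is obtained by progressing through its letters in order, with $f\cdot\varepsilon=f$.

Call a formula *dead* if it is $\bot$, a conjunction with a dead conjunct, or a disjunction of two dead formulae. These are exactly the formulae that the usual laws for $\top$ and $\bot$ simplify to $\bot$. Progression commutes with $\wedge$ and $\vee$ and fixes both constants. So dead formulae progress to dead formulae, and applying those laws between steps has no effect on which formulae are dead. We therefore leave formulae unsimplified and say "dead" where TKS says "$=\bot$".

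**Lemma 1** *For every formula $f$ and infinite word $w$, we have $w\not\models f$ iff $f\cdot u$ is dead for some finite prefix $u$ of $w$.*

**Proof.** Put $f[i,n]=f\cdot(w_i\cdots w_{n-1})$ for $n\ge i$. Say that $f$ *dies from* $i$ if $f[i,n]$ is dead for some $n$, or equivalently for all large $n$. We check that dying obeys the four clauses defining falsity.

- For a literal $\ell$ and $n>i$, $\ell[i,n]$ is $\bot$ if $\ell$ is false at $i$, and $\top$ otherwise.
- A conjunction dies iff at least one conjunct does. A disjunction dies iff both disjuncts do, as we may take $n$ large enough for both.
- For $n>i$ we have $(\bigcirc g)[i,n]=g[i+1,n]$. So $\bigcirc g$ dies from $i$ iff $g$ dies from $i+1$.
- Let $f=g\,\mathsf U\,g'$. Then $f[n,n]=f$ is not dead, and for $i<n$,
 $$f[i,n]=g'[i,n]\vee\big(g[i,n]\wedge f[i+1,n]\big).$$
 Unfolding this, $f[i,n]$ is dead iff, for some $k$ with $i\le k<n$, all of $g[k,n]$ and $g'[i,n],\dots,g'[k,n]$ are dead. For each $k$ these are finitely many conditions, so again one large $n$ serves for all. Thus $f$ dies from $i$ iff, for some $k\ge i$, $g$ dies from $k$ and $g'$ dies from each of $i,\dots,k$.

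By induction on $f$, dying from $i$ coincides with being false at $i$. ∎

Progressing $f$ along $uv$ produces, after $|u|$ steps, the same formulae as progressing $f\cdot u$ along $v$. One sequence is eventually dead iff the other is. So Lemma 1 gives Property 1 of TKS: for finite $u$ and infinite $v$,

$$uv\models f\iff v\models f\cdot u. \tag{1}$$

### 3.2 REWARD ALLOCATION

After a finite state sequence $h$, what remains of a behavior $B$ is its *residual*

$$h^{-1}B=\{\Delta\in S^+\mid h\Delta\in B\}.$$

Progression computes this residual as long as no reward has been missed.

**Lemma 2** *Let $f$ define $B$, and let $u$ be a finite word with state sequence $h$ that covers $B$. Then $f\cdot u$ defines $h^{-1}B$. In particular, it has a model and is not dead.*

**Proof.** Using in turn (1), the hypothesis on $f$ and the hypothesis on $u$,

$$v\models f\cdot u\iff uv\models f\iff uv\text{ covers }B\iff v\text{ covers }h^{-1}B.$$

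Any $v$ whose bits are all $1$ is therefore a model. By Lemma 1, a dead formula has none. ∎

The rule of TKS is to reward only when withholding the reward kills the formula:

$$\mathrm{Rew}(s,f)=\begin{cases}1&\text{if }f\cdot(s,0)\text{ is dead,}\\0&\text{otherwise.}\end{cases}$$

The *run* of $f$ along $\Gamma$ is given by $f_0=f$, $b_i=\mathrm{Rew}(\Gamma_i,f_i)$ and $f_{i+1}=f_i\cdot(\Gamma_i,b_i)$. It *survives* if no $f_i$ is dead. Part (b) below is Theorem 1 of TKS, and part (a) is what minimality requires.

**Theorem 1** *Let $f$ be reward-normal, and suppose its run along $\Gamma$ survives. Then for all $i$:*

*(a) $f_i$ defines $(\Gamma_0\cdots\Gamma_{i-1})^{-1}B_f$;*

*(b) $b_i=1$ iff $\Gamma(i)\in B_f$.*

**Proof.** By Lemma 1, the word $(\Gamma_0,b_0)(\Gamma_1,b_1)\cdots$ is a model of $f$, so it covers $B_f$. This gives the "if" half of (b). Lemma 2, applied to the prefix $u$ of length $i$, gives (a). Finally, if $\Gamma(i)\notin B_f$, then $u\,(\Gamma_i,0)$ also covers $B_f$. By Lemma 2, $f_i\cdot(\Gamma_i,0)$ is not dead, so $b_i=0$. ∎

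### 3.3 REWARD FUNCTIONS

A *specification* $\phi$ is a finite list of entries $(f:r)$ with $r$ real. Since rewards are additive, entries that become identical under progression are kept separately. The function represented by $\phi$, and the reward it allocates in state $s$, are

$$R_\phi(H)=\sum_{(f:r)\in\phi,\ H\in B_f}r,\qquad\quad \mathrm{Pay}(s,\phi)=\sum_{(f:r)\in\phi}r\,\mathrm{Rew}(s,f).$$

The specification $\mathrm{SProg}(s,\phi)$ is obtained by replacing each $f$ with $f\cdot(s,\mathrm{Rew}(s,f))$. Put $\phi_\varepsilon=\phi$ and $\phi_{hs}=\mathrm{SProg}(s,\phi_h)$.

Suppose the formulae of $\phi$ are reward-normal and their runs along $\Gamma$ survive. Summing Theorem 1 over the entries gives, for every prefix $H=hs$ of $\Gamma$,

$$\mathrm{Pay}(s,\phi_h)=R_\phi(H),\qquad R_{\phi_H}(\Delta)=R_\phi(H\Delta)\quad\text{for all }\Delta\in S^+. \tag{2}$$

The first equation is Theorem 2 of TKS. In the second, $\Delta$ is arbitrary and need not follow $\Gamma$.

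## 4 TRANSLATING NMRDPs

### 4.1 TRANSLATION INTO XMDP

**Definition 3** (TKS, Section 4.1 and Definition 5) *Let $R=R_\phi$. The* translation *$D'$ of $D$ is generated forward from $\langle s_0,\phi\rangle$. An e-state $\langle s,\psi\rangle$ has actions $A(s)$ and reward $\mathrm{Pay}(s,\psi)$. Action $a$ takes it to $\langle t,\mathrm{SProg}(s,\psi)\rangle$ with probability $\Pr(s,a,t)$. Two pairs $\langle s,\psi\rangle$ count as the same e-state iff they agree on*

$$s,\qquad \mathrm{Pay}(s,\psi),\qquad R_{\mathrm{SProg}(s,\psi)}. \tag{3}$$

The third item expresses the "semantic equivalence" of the progressed specifications. As in (Thiébaux et al., 2006, Section 3.7), this compares total rewards, not individual formulae. That transitions respect the identification is part of what we must prove.

### 4.2 BLIND MINIMALITY

The present and future rewards of a history $H$ are collected in the function

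$$\rho_H(\Delta)=R(H\Delta),$$

where $\Delta$ ranges over all finite state sequences, including $\varepsilon$ and infeasible continuations.

**Definition 4** *An equivalent XMDP is* blind minimal *if every e-state is reached by a feasible history, and two feasible histories $H,K$ lead to the same e-state exactly when they have the same last state and $\rho_H=\rho_K$.*

This spells out Definition 6 of TKS, which requires the e-states to be the pairs $\langle s,r\rangle$ arising from feasible histories $H$. There $s$ is the last state of $H$, $r(s\Delta)=\rho_H(\Delta)$, and $r$ vanishes on sequences not starting with $s$.

We can now prove Theorem 4 of TKS. We state explicitly the two standing assumptions of their Sections 3.3–3.5: reward normality, and the proviso that no formula progresses to $\bot$.

**Theorem 2** *Let $D$ have reward function $R_\phi$, where each formula of $\phi$ is reward-normal and its run along every feasible $\Gamma$ survives. Then the translation $D'$ is a blind minimal equivalent XMDP for $D$.*

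**Proof.** The pairs generated are $e(H)=\langle s,\phi_h\rangle$ for the feasible histories $H=hs$. By (2), the three items (3) for $e(H)$ are the last state of $H$, the value $\rho_H(\varepsilon)$, and the restriction of $\rho_H$ to $S^+$. Therefore

$$e(H)=e(K)\iff H,K\text{ have the same last state and }\rho_H=\rho_K. \tag{4}$$

This is the condition for blind minimality. It remains to see that $D'$ is an equivalent XMDP.

Since $\rho_{Ht}(\Delta)=\rho_H(t\Delta)$, (4) shows that the successor $e(Ht)$ depends only on the e-state $e(H)$ and on $t$. So the transitions are well defined.

Every progression of a formula $f$ is an $\wedge,\vee$-combination of constants and subformulae of $f$. There are finitely many of these up to logical equivalence, and equivalent formulae represent the same behavior. Also, $\mathrm{Pay}$ is a sum of some of the weights in $\phi$. So each item in (3) takes finitely many values, and $D'$ is finite.

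Let $\tau(e(H))$ be the last state of $H$. Items 1 and 2 of Definition 1 hold by construction. The unique e-state required by item 3 is $e(Ht)$, because any other e-state over $t$ has probability zero under every action. The feasible sequence over $\Gamma$ is thus $e(\Gamma(0)),e(\Gamma(1)),\dots$, whose rewards are $R(\Gamma(0)),R(\Gamma(1)),\dots$ by (2). This is item 4. ∎

The proof also covers stronger tests for "$=\bot$". It applies to any test that accepts all dead formulae and only unsatisfiable ones, since Lemma 2 supplies a model.

### 4.3 THE SURVIVAL PROVISO

For the rule $\mathrm{Rew}$, the proviso cannot be omitted. Take a single state with a self-loop, and give weight $1$ to

$$f=(\$\,\mathsf U\,\bot)\vee\bigcirc\bigcirc\bigcirc\bot.$$

This formula defines $S^+$, so it is reward-normal and every stage should earn $1$. The first two pairs generated both pay $0$, and their formulae progress, after simplification, to $\bigcirc\bigcirc\bot$ and $\bigcirc\bot$. These are logically equivalent, so the pairs are identified. Forward construction stops with one e-state paying $0$, without ever meeting $\bot$. Thus the proviso is needed, and it must refer to runs along histories, as in Theorems 1 and 2 of TKS, rather than to the stored labels.

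Nor does the proviso exclude any correct run. If a run allocates rewards exactly according to $B_f$, its word is a model of $f$, and it survives by Lemma 1.

TKS remark that handling all reward-normal formulae would require backtracking. Lemma 2 shows that it is enough to change the reward test, by asking whether the formula would fail even if every later stage were rewarded.

**Proposition 1** *Let $\mathrm{Rew}^*(s,f)=1$ iff $(s,0)(s,1)(s,1)\cdots\not\models f$. This test takes time linear in the length of $f$. With $\mathrm{Rew}^*$ in place of $\mathrm{Rew}$, Theorems 1 and 2 hold without the survival proviso.*

**Proof.** Suppose $f$ defines $B$. The test word fails to cover $B$ iff the one-state history $s$ is in $B$. So $\mathrm{Rew}^*$ gives the correct bit, and by Lemma 2 the progressed formula defines $s^{-1}B$. Iterating along $\Gamma$ gives both parts of Theorem 1, which is all that the proof of Theorem 2 requires of the rule.

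The test word has only two distinct suffixes, so each subformula has two truth values, which can be computed bottom-up. On the constant suffix, $\bigcirc g$ has the value of $g$, and $g\,\mathsf U\,g'$ has that of $g\vee g'$. The values at stage $0$ then follow from Algorithm 1 and (1), with constant work per subformula. ∎

## 5 RELATED AND FUTURE WORK

The language, the translation and the main theorem are due to TKS, who adapt the progression technique of (Bacchus and Kabanza, 1998). The closest proof, and the simplest earlier one known to us, is in (Thiébaux et al., 2006, Appendix B). It is also elementary. Ours saves work in two places.

First, the separate induction for Property 1 disappears. The remaining induction pays nothing for this, since each of its cases is already an equivalence.

Second, a single observation, Lemma 2, serves for both correctness and minimality. It shows that the allocation is exact without comparing the computed and intended runs stage by stage. It also shows that a progressed specification describes the rewards of *all* continuations. Minimality depends on this fact, which goes beyond correctness along feasible sequences, because the proviso says nothing about infeasible ones. With it, equivalence and minimality are both read off (2).

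The statement of Lemma 1 is not new. Its two directions occur within the 2006 proof, and it is standard for the safety fragment of linear temporal logic: see (Esparza et al., 2018, Lemma 4.1) and the related informative prefixes of (Kupferman and Vardi, 2001). The finiteness argument is likewise standard (Esparza et al., 2018, Lemma 3.3). Computing residuals by rewriting expressions is the idea of (Brzozowski, 1964), and (4) is a version of the congruence of (Nerode, 1958). Our contribution is the arrangement in which Lemma 1 is proved first and everything else passes through Lemma 2, together with the observations in Section 4.3.

The logic itself, including a decision procedure for reward normality, is studied in (Slaney, 2005). We have not seen the full text of that article or the technical report cited in TKS, so our comparison is with the 2006 proofs. An automata-based translation is given in (Brafman et al., 2017). It concerns a different logic, over finite traces, and does not establish the theorem for \$FLTL progression.

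One issue left untouched is the cost of comparing reward functions in (3). Progression and both reward tests are cheap, but blind minimality relies on this comparison being exact. It would be useful to identify classes of specifications for which a syntactic comparison suffices.
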